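\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Opt}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{Average Convergence Rate of Evolutionary Programming\\ with Limited Step-Size Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average convergence rate (ACR) of evolutionary programming is sublinear if mutation ignores the landscape, and it can be linear if mutation adapts to the landscape. This paper determines how much adaptation is needed. Adaptation is measured by the number $m_t$ of states available to the step-size controller in generation $t$, the generation counter being free. Two trade-offs are proven for (1+1) evolutionary programming with Gaussian mutation on smooth strongly convex functions in dimension $d$. (1) Let $\delta_t=(m_1+\cdots+m_t)/t^2$. The best possible ACR is $\sqrt{2\ln2\cdot\delta_t\ln(1/(d^2\delta_t))}$, up to a factor which tends to one as $d^2\delta_t\to0$. The upper bound holds even for controllers which know the landscape. For regularly growing $m_t$, it is attained by a controller which only observes whether mutations succeed. (2) With about $\gamma\ln t$ states, the best almost sure limit superior of the rate of a single run is $2\ln2\cdot\gamma\ln(1/(d\gamma))$, and the best almost sure limit inferior is half of this value, up to factors which tend to one as $d\gamma\to0$. Consequently, an ACR of the optimal order $1/d$ needs $\Theta(t/d^2)$ states, whereas almost sure convergence at a rate of that order needs only $\Theta((\ln t)/d)$ states.
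\end{abstract}

\begin{highlights}
\item The trade-off between step-size memory and the average convergence rate is determined, including its leading constant and its dependence on the dimension.
\item A controller which observes one success bit per generation attains the trade-off without any additional state.
\item Linear convergence in mean needs exponentially more states than almost sure linear convergence.
\end{highlights}

\end{frontmatter}

\section{Introduction}
How fast an evolutionary algorithm (EA) converges in a continuous domain depends on how it controls its step size. A convenient measure of this speed is the average convergence rate (ACR) of He and Lin~\cite{he2016}, $ACR_t=1-(e_t/e_0)^{1/t}$, where $e_t$ is the expected approximation error after $t$ generations. The ACR is called linear if it stays away from zero, and sublinear if it tends to zero.

Chen and He~\cite{chen2021} connected these two behaviors with two kinds of mutation in evolutionary programming (EP). Landscape-invariant mutation always uses the same distribution and gives a sublinear ACR. Positive landscape-adaptive mutation chooses its distribution according to the current population and gives a linear ACR. These are two extremes. In the first, no information flows from the landscape to the mutation operator. In the second, the amount of information is unlimited.

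A real controller lies between the extremes. For example, the step size of the 1/5 success rule in generation $t$ is determined by the number of earlier successes, so this rule has $t$ states. This suggests treating the number of states as a resource. The current paper studies three research questions. What is the best ACR that a given number of states can achieve? Does a single run need as many states to converge linearly as the expected error does? How do the answers depend on the decision space dimension?

All three questions are answered for (1+1) EP on smooth strongly convex functions. The first two answers consist of an upper bound for all controllers and a construction with the same leading constant. To our knowledge, no trade-off between step-size memory and convergence rate was previously known in continuous optimization, even up to constant factors.

Section~\ref{secWork} discusses earlier work, and Section~\ref{secModel} defines the model. Section~\ref{secGeneral} bounds the ACR of every controller with limited memory. Section~\ref{secEP} constructs a controller which attains the bound. Section~\ref{secRun} analyzes single runs, and Section~\ref{secDim} draws the consequences for the dimension. Section~\ref{secConclusions} gives conclusions.

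\section{Literature Review of Step-Size Adaptation}
\label{secWork}
Chen and He~\cite{chen2021} proved the dichotomy described above for genetic operators which are constant or periodic in time. They left other time-dependent operators open. Tar{\l}owski~\cite{tarlowski2017,tarlowski2024} showed that lazy search methods, whose probability of improvement vanishes near the optimum, cannot converge linearly. He also related the rate of the expected error to the rate of the trajectories. These results separate fast algorithms from slow ones, but they do not measure the amount of adaptation.

J\"agersk\"upper~\cite{jaegerskuepper2007}, Auger and Hansen~\cite{auger2013}, and Akimoto et al.~\cite{akimoto2018} proved linear convergence for versions of the 1/5 success rule. Morinaga et al.~\cite{morinaga2022} obtained almost sure rates of order $1/d$ on smooth strongly convex functions with bounded condition number. Recently, X.~He~\cite{he2026} bounded the expected hitting time of this rule under the Polyak--{\L}ojasiewicz condition. Teytaud and Gelly~\cite{teytaud2006} showed that comparison-based algorithms converge at most linearly. In all these studies the memory of the controller is unrestricted.

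Dietzfelbinger et al.~\cite{dietzfelbinger2010} studied blind search on an interval of length $n$ with one fixed step distribution. They proved that the best expected time to reach unit precision is $\Theta(\log^2 n)$. This is the closest predecessor of our upper bounds, and we borrow its idea that a limited supply of mutations must be shared among many scales. Golovin et al.~\cite{golovin2020} used sweeps through geometrically spaced step sizes in place of adaptation. Our construction combines such sweeps with backtracking after unreliable tests, an idea from the noisy binary search of Feige et al.~\cite{feige1994}.

In discrete optimization, Einarsson et al.~\cite{einarsson2019} compared scheduled and adaptive mutation rates, and Biedenkapp et al.~\cite{biedenkapp2022} studied optimal control with small portfolios of mutation strengths. Memory-restricted black-box complexity~\cite{doerr2011} limits the number of stored search points, which is a different resource from the one considered here. The proofs below do not depend on any of these results.

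\section{Evolutionary Programming with Limited Memory}
\label{secModel}
\subsection{Definition of Convergence Rates}
Consider the minimization of a differentiable function $f:\mathbb{R}^d\to\mathbb{R}$. Assume that for some $0<\alpha\le\beta$ and all $\x,\mathbf{z}$,
\begin{equation}\label{equConvex}
\tfrac{\alpha}{2}\|\mathbf z\|^2\le f(\x+\mathbf z)-f(\x)-\langle\nabla f(\x),\mathbf z\rangle\le\tfrac{\beta}{2}\|\mathbf z\|^2 .
\end{equation}
Let $\x^*$ be the minimizer. The \emph{approximation error}, the \emph{radius} and the \emph{level} of a point are
\[
e(\x)=f(\x)-f(\x^*),\qquad \rho(\x)=\sqrt{e(\x)},\qquad \ell(\x)=-\ln\rho(\x).
\]
A high level means a small error. Minimizing over $\mathbf z$ in (\ref{equConvex}) gives the standard inequalities
\begin{equation}\label{equGrad}
\sqrt{2\alpha}\,\rho(\x)\le\|\nabla f(\x)\|\le\sqrt{2\beta}\,\rho(\x).
\end{equation}

The function is minimized by Algorithm~\ref{algEP}. The factor $1/d$ in its mutation is only a normalization of the step size.

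\begin{algorithm}[ht]
\caption{(1+1) Evolutionary Programming}
\label{algEP}
\begin{algorithmic}[1]
\STATE fix an initial point $\x_0\ne\x^*$;
\FOR{$t=1,2,\dots$}
\STATE choose a step size $\sigma_t>0$;
\STATE $\y_t\leftarrow\x_{t-1}+(\sigma_t/d)\,\bxi_t$, where $\bxi_t\sim\mathcal N(0,I_d)$ is independent of the past;
\STATE if $f(\y_t)<f(\x_{t-1})$ (a \emph{success}), then $\x_t\leftarrow\y_t$; otherwise $\x_t\leftarrow\x_{t-1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The level never decreases, and it is finite almost surely. Let $e_t=\mathbb E[e(\x_t)]$. The ACR and the \emph{single-run rate} are
\[
ACR_t=1-\Big(\frac{e_t}{e_0}\Big)^{1/t},\qquad SR_t=\frac1t\ln\frac{e(\x_0)}{e(\x_t)} .
\]
The first is a number, while the second is a random variable.

\subsection{Two Types of Limited Memory}
Let $m_1,m_2,\dots$ be positive integers. We distinguish two types of EP.
\begin{itemize}
\item \textbf{EP with memory $(m_t)$}: there are sets $\Sigma_t$, fixed before the run, such that $|\Sigma_t|\le m_t$ and $\sigma_t\in\Sigma_t$. The choice within $\Sigma_t$ may depend on $f$, on the whole history and on additional random numbers. A pair $(t,\sigma)$ with $\sigma\in\Sigma_t$ is called an \emph{option}.
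\item \textbf{Success-based EP with $m_t$ states}: the controller has a state $i_t\in\{1,\dots,m_t\}$. The step size $\sigma_t$ is a function of $(t,i_t)$. The next state is a function of $(t,i_t)$ and of whether generation $t$ is a success.
\end{itemize}
The second type is a special case of the first. All upper bounds on the rates are proven for the first type, and all constructions are of the second type. Write
\[
M_t=m_1+\cdots+m_t,\qquad \delta_t=M_t/t^2 .
\]
Thus $\delta_t$ is the average number of states divided by $t$. The two trade-offs are described by the functions
\begin{equation}\label{equPsi}
\psi(\delta)=\sqrt{2\ln2\cdot\delta\,\ln\frac1{d^2\delta}},\qquad
\chi(\gamma)=2\ln2\cdot\gamma\,\ln\frac1{d\gamma}.
\end{equation}

\subsection{Estimates for One Generation}
The following lemma contains all the geometry needed for the trade-offs. Its constants do not depend on $d$.

\begin{lemma}\label{lemStep}
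Let $\x\ne\x^*$, $\sigma,r>0$ and $\y=\x+(\sigma/d)\bxi$ with $\bxi\sim\mathcal N(0,I_d)$. There is $A=A(\alpha,\beta)\ge1$ such that:
\begin{enumerate}
\item[(1)] $\Pr(f(\y)<f(\x))\le1/2$.
\item[(2)] If $\rho(\x)\ge r$, then $\Pr(\rho(\y)\le r)\le A\sqrt{r/\sigma}$.
\item[(3)] $\Pr(\rho(\y)\le\rho(\x)-r)\le A\sigma/(dr)$.
\item[(4)] For every $\eta\in(0,1/2)$ there are $c,K>0$, depending only on $\eta,\alpha,\beta$, such that $\rho(\x)\ge K\sigma$ implies $\Pr(\rho(\y)\le\rho(\x)-c\sigma/d)\ge1/2-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By convexity, at most one of $\bxi$ and $-\bxi$ gives a success.

(2) Let $\mathbf p$ be the projection of $\x$ onto the convex set $\{\rho\le r\}$. Then $\rho(\mathbf p)=r$ and $\x=\mathbf p+\lambda\nabla f(\mathbf p)$ for some $\lambda\ge0$. By (\ref{equConvex}) at $\mathbf p$, the set lies in the ball with center $\mathbf c=\mathbf p-\nabla f(\mathbf p)/\alpha$ and radius $R=\|\nabla f(\mathbf p)\|/\alpha$. Moreover, $\|\x-\mathbf c\|\ge R$ and $R\le r\sqrt{2\beta}/\alpha$. Put $s=\sigma/d$ and $\theta=1/(2sR)$. Markov's inequality and the Gaussian integral give
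\begin{align*}
\Pr(\|\y-\mathbf c\|\le R)&\le e^{\theta R^2}\,\mathbb E\,e^{-\theta\|\y-\mathbf c\|^2}
=(1+s/R)^{-d/2}\exp\Big(\theta R^2-\frac{\theta\|\x-\mathbf c\|^2}{1+s/R}\Big)\\
&\le e^{1/2}(1+s/R)^{-d/2}\le e^{1/2}\sqrt{R/\sigma}.
\end{align*}
The last step uses $(1+s/R)^d\ge ds/R$.

(3) The event implies $e(\x)-e(\y)\ge r\rho(\x)$. By convexity, $e(\x)-e(\y)\le(\sigma/d)|\langle\nabla f(\x),\bxi\rangle|$. By (\ref{equGrad}), the right side has mean at most $(\sigma/d)\sqrt{2\beta}\rho(\x)$. Apply Markov's inequality.

(4) With probability at least $1/2-\eta$, both $\langle\nabla f(\x),\bxi\rangle\le-\eta\|\nabla f(\x)\|$ and $\|\bxi\|^2\le2d/\eta$ hold. Then, writing $\rho=\rho(\x)$,
\[
e(\y)\le\rho^2-\frac{\sigma}{d}\Big(\eta\sqrt{2\alpha}\,\rho-\frac{\beta\sigma}{\eta}\Big).
\]
Take $c=\eta\sqrt{2\alpha}/4$ and $K=2\beta/(\eta^2\sqrt{2\alpha})$. For $\rho\ge K\sigma$ we get $0\le e(\y)\le\rho^2-2c\sigma\rho/d$, and so $\rho(\y)\le\rho-c\sigma/d$.
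\end{proof}

\section{General Theoretical Study of EP with Limited Memory}
\label{secGeneral}
\subsection{Moving Barriers}
To bound the ACR from above, we look for an unlikely but slow run. The run is compared with a barrier which moves at a speed $v\in(0,1/d]$. Small steps cannot overtake the barrier, and large steps rarely succeed. Hence each option threatens only a short range of barriers.

Let $Y_t=\ell(\x_t)-vt$. Generation $t$ \emph{crosses} $u\in\mathbb R$ if $Y_{t-1}\le u<Y_t$. Define
\[
q(s)=\min\Big\{\frac12,\ \frac{A}{\sqrt s},\ \frac{2As}{dv}\Big\},\qquad
I(v)=\ln2\cdot\Big(\ln\frac1{dv}+C_0\Big),\qquad C_0=3+\ln(16A^3).
\]
Suppose that $\rho(\x)\ge r$ and $\rho(\y)<re^{-v}$. Then $\y$ is a success, $\rho(\y)\le r$, and $\rho(\y)\le\rho(\x)-rv/2$. Therefore Lemma~\ref{lemStep} gives
\begin{equation}\label{equCross}
\Pr(\rho(\y)<re^{-v})\le q(\sigma/r)\qquad\text{whenever }\rho(\x)\ge r .
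\end{equation}
For a finite set $\Opt$ of options, let
\[
G_{\Opt}(u)=-\sum_{(t,\sigma)\in\Opt}\ln\Big(1-q\big(\sigma e^{u+v(t-1)}\big)\Big).
\]

\begin{lemma}\label{lemBarrier}
(1) It holds that $\int_{\mathbb R}G_{\Opt}(u)\,du\le|\Opt|\,I(v)$.

(2) Condition on the history up to a stopping time $\tau$ with $Y_\tau\le u$. The probability that $u$ is crossed after $\tau$, and that the first such crossing uses an option in $\Opt$, is at most $1-e^{-G_{\Opt}(u)}$.
\end{lemma}

\begin{proof}
(1) By convexity, $-\ln(1-q)\le2q\ln2$ for $0\le q\le1/2$. So each option contributes at most $\ln2\int_0^\infty2q(s)\,ds/s$. Split this integral at $dv/(4A)$ and $4A^2$. The three parts are $1$, $\ln(16A^3/(dv))$ and $2$.

(2) Let $q_t$ be the largest value of $q(\sigma e^{u+v(t-1)})$ with $(t,\sigma)\in\Opt$, or $0$ if there is no such option. Consider any history with $Y_{t-1}\le u$. By (\ref{equCross}) with $r=e^{-u-v(t-1)}$, generation $t$ crosses $u$ with an option in $\Opt$ with probability at most $q_t$. Backward induction on $t$ bounds the probability in question by $1-\prod_{t>\tau}(1-q_t)$. The product is at least $e^{-G_{\Opt}(u)}$.
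\end{proof}

\subsection{Upper Bound on the ACR}
\begin{theorem}\label{theUpper}
There is $C=C(\alpha,\beta)$ such that every EP with memory $(m_t)$ satisfies
\[
ACR_t\le\psi(\delta_t)+C\sqrt{\delta_t}
\]
for every $d$, every $\x_0$ and every $t$ with $d^2\delta_t\le1$.
\end{theorem}

\begin{proof}
Let $v=\sqrt{\delta_t}$, and let $\Opt$ contain all options of the first $t$ generations. For $z\ge0$, Lemma~\ref{lemBarrier}(2) shows that $Y_t\le Y_0+z$ with probability at least $e^{-G_{\Opt}(Y_0+z)}$. Hence
\[
e_t\ge e_0\exp\big(-2z-2vt-G_{\Opt}(Y_0+z)\big).
\]
Put $L=\ln(e_0/e_t)-2vt$. Then $G_{\Opt}(Y_0+z)\ge L-2z$ for all $z\ge0$. If $L>0$, integrating over $0\le z\le L/2$ gives $L^2/4\le M_tI(v)$. In either case,
\[
\frac1t\ln\frac{e_0}{e_t}\le2v+2\sqrt{\delta_tI(v)}
=2\sqrt{\delta_t}+\sqrt{\psi(\delta_t)^2+4C_0\ln2\cdot\delta_t}.
\]
The left side is at least $ACR_t$, and the theorem follows.
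\end{proof}

Theorem~\ref{theUpper} shows that the ACR is sublinear whenever $m_t=o(t)$, however cleverly the states are used. The barrier has to move in order to obtain the factor $\ln(1/(d^2\delta_t))$, which stays bounded when $m_t$ is proportional to $t$.

\section{Theoretical Analysis of Success-based EP}
\label{secEP}
\subsection{A Descent with $m$ States}
The building block of our constructions is a \emph{descent} (Algorithm~\ref{algDescent}). Its task is to raise the level from $u$ to $u+W$ in $S$ generations. The interval $[u,u+W]$ is divided into $m$ zones, and the state is the index of a zone. Each round consists of two \emph{tests}, which correct the state, and one \emph{sweep} through the step sizes which suit the zone. A sweep consists of \emph{blocks} of $N>d$ generations each.

\begin{algorithm}[ht]
\caption{Descent$(m,N,u,W,S)$}
\label{algDescent}
\begin{algorithmic}[1]
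\STATE $\nu\leftarrow N/d$; \ $a\leftarrow\ln\nu-2\ln\ln\nu$; \ $g\leftarrow6N$; \ $w\leftarrow W/m$; \ $z_j\leftarrow u+jw$ for $0\le j\le m$;
\STATE $J\leftarrow\lceil(w+2g)/a\rceil$; \ $Q\leftarrow\lfloor S/(N(J+12))\rfloor$; \ state $i\leftarrow1$;
\FOR{$Q$ rounds}
\FOR{parity $\pi=0,1$}
\STATE let $j$ be the element of $\{i-1,i\}$ with parity $\pi$;
\IF{$1\le j\le m-1$}
\STATE (test at $j$) run $6N$ generations with step size $e^{-z_j}$; set $i\leftarrow j$ if any of them is a success, and $i\leftarrow j+1$ otherwise;
\ELSE
\STATE run $6N$ generations with step size $1$;
\ENDIF
\ENDFOR
\STATE (sweep) for $n=0,\dots,J-1$, run $N$ generations with step size $e^{-(z_{i-1}-g+na)}(\ln\nu)/\nu$;
\ENDFOR
\STATE use step size $1$ in the rest of the $S$ generations;
\end{algorithmic}
\end{algorithm}

A descent is success-based and needs only $m$ states. All loop counters are functions of the generation counter. During a test at $j$, the states $j$ and $j+1$ use the same step size. After the first generation of the test, state $j$ records that a success has occurred, and state $j+1$ records that none has occurred. So a test needs no additional state.

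\subsection{Failure Probability of a Descent}
\begin{lemma}\label{lemDescent}
For every $\eta\in(0,1)$ there is $H=H(\eta,\alpha,\beta)$ with the following property. Suppose that
\begin{equation}\label{equCond}
\nu=\frac Nd\ge H,\qquad HN\le\frac Wm\le N^3,\qquad S\ge\frac{HNW}{\ln\nu}.
\end{equation}
Then a descent started at any point of level at least $u$ ends below level $u+W$ with probability at most
\[
\exp\Big(-(1-\eta)\ln2\cdot\frac{mS\ln\nu}{W}\Big).
\]
\end{lemma}

\begin{proof}
Throughout the proof, $H$ is large, and $o(1)$ refers to $H\to\infty$ uniformly in the parameters. In particular, $w\ge2g$.

\emph{Step 1: sweeps.} Consider a block with step size $\sigma=e^{-z}(\ln\nu)/\nu$ which starts at level at least $z$. It reaches level $z+a$ exactly when the radius drops to $\sigma\ln\nu$ or below. Choose $\zeta\in(0,1/2)$ with $1/2+2\zeta<2^{-(1-\eta/2)}$, and take $c,K$ from Lemma~\ref{lemStep}(4) for $\zeta$.

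Call a generation good if the radius is already at most $\sigma\ln\nu$, or if the generation reduces the radius by at least $c\sigma/d$. Since $\ln\nu\ge K$, each generation is good with conditional probability at least $1/2-\zeta$. So the number $X$ of good generations in the block satisfies $\mathbb E\,\zeta^X\le(1/2+2\zeta)^N$. The initial radius is at most $\sigma\nu/\ln\nu$. If the block does not reach level $z+a$, then $X\le N/(c\ln\nu)$. By Markov's inequality, this has probability at most
\[
\zeta^{-N/(c\ln\nu)}(1/2+2\zeta)^N\le2^{-(1-\eta/2)N}.
\]
Call a sweep in state $i$ \emph{wrong} if it starts at level at least $z_{i-1}-g$ and ends below $z_i+g$. By a union bound over its blocks, a sweep is wrong with probability at most $J2^{-(1-\eta/2)N}$.

\emph{Step 2: tests.} Call a test at $j$ \emph{wrong} in either of two cases.
\begin{enumerate}
\item It starts at level at most $z_j-g$ and returns $j+1$. By Lemma~\ref{lemStep}(4), each generation before the first success succeeds with probability at least $1/3$. So this case has probability at most $(2/3)^{6N}\le8^{-N}$.
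\item It starts at level at least $z_j+g$ and returns $j$. By Lemma~\ref{lemStep}(2) with $r$ equal to the current radius, this case has probability at most $6NAe^{-3N}\le8^{-N}$.
\end{enumerate}
Tests and sweeps which are not wrong are called correct.

\emph{Step 3: a potential.} Let $k$ be the least $j\in\{1,\dots,m\}$ such that the current level is below $z_j+g$. Let $k=m+1$ if there is no such $j$; in that case the descent has reached its goal. The index $k$ never decreases, and the level is always at least $z_{k-1}-g$. A correct test at $j<k$ returns $j+1$. A correct test at $j>k$ returns $j$, because $w\ge2g$. Define
\[
D=\operatorname{dist}(i,\{k,k+1\}),\qquad\Phi=4(m+1-k)+D .
\]
Consider a round which starts with $k\le m$. The state changes by at most $2$ in this round. If $k$ increases by some $h\ge1$, then $\Phi$ changes by at most $-4h+h+2\le-1$. If $k$ does not change, then $\Phi$ increases by at most $2$.

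Now suppose that $k$ does not change and that the tests are correct. Then no test increases $D$. There are two cases.
\begin{enumerate}
\item $D>0$ at the start of the round. If $i<k$, a test at $i$ decreases $D$. If $i>k+1$, a test at $i-1$ decreases $D$. The step of the other parity leaves $i$ unchanged. As both parities are used, $D$ decreases.
\item $D=0$ at the start of the round. Tests at $k-1$ and $k+1$ leave the state unchanged. If $k=m$, the state remains $m$. If $k<m$, the round contains a test at $k$, which returns $k+1$ only if the level exceeds $z_k-g$. So the sweep starts with $i\ge k$ and at level at least $z_{i-1}-g$. A correct sweep would increase $k$. Hence the sweep is wrong.
\end{enumerate}
In summary, $\Phi$ decreases by at least $1$ if the tests and the sweep are all correct. It does not increase if the tests are correct, and it never increases by more than $2$.

\emph{Step 4: counting the rounds.} Let $V=2^{N\Phi}$ if $k\le m$, and $V=0$ otherwise. By Steps 1--3, the conditional expectation of $V$ after a round is at most its previous value multiplied by
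\[
2^{-N}+J2^{-(1-\eta/2)N}+2\cdot8^{-N}\cdot4^N\le(J+3)2^{-(1-\eta/2)N}.
\]
Initially $\Phi\le4m$, and $V\ge1$ as long as $k\le m$. So the failure probability is at most
\[
2^{4mN}\big((J+3)2^{-(1-\eta/2)N}\big)^Q .
\]
From (\ref{equCond}) we obtain $J+12=(1+o(1))w/\ln\nu$, $\log_2(J+3)=o(N)$ and $mN\le mS\ln\nu/(HW)$. Hence $QN=(1-o(1))mS\ln\nu/W$ and $4mN=o(QN)$. The claim follows for large $H$.
\end{proof}

\subsection{Optimality of the Upper Bound}
A sequence of descents of increasing depth attains the bound of Theorem~\ref{theUpper}. Each descent covers all the levels of its predecessors again, so it can repair their failures.

\begin{theorem}\label{theLower}
Let $\varepsilon>0$ and $\kappa\ge1$. There is $\delta^*=\delta^*(\varepsilon,\kappa,\alpha,\beta)>0$ with the following property. Let $d\ge1$, and let $(m_t)$ be nondecreasing with
\[
m_{2t}\le\kappa m_t\ \text{ for all }t,\qquad\varlimsup_{t\to\infty}d^2m_t/t<\delta^* .
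\]
Then there is a success-based EP with $m_t$ states, depending only on $\varepsilon,\kappa,d$ and $(m_t)$, such that for every $f$ satisfying (\ref{equConvex}) and every $\x_0$,
\[
ACR_t\ge(1-\varepsilon)\psi(\delta_t)\qquad\text{for all sufficiently large }t .
\]
\end{theorem}

\begin{proof}
Fix a small $\eta\in(0,1/4)$. Let $t_0=1$, and define for $k\ge0$
\begin{gather*}
S_k=\lceil\eta t_k\rceil,\qquad t_{k+1}=t_k+S_k,\qquad n_k=m_{t_k},\qquad N_k=2d+\big\lceil\sqrt{t_k/n_k}\,\big\rceil,\\
\nu_k=N_k/d,\qquad P_k=\sum_{i=0}^kn_iS_i\ln\nu_i,\qquad U_k=\sqrt{P_k\ln2}.
\end{gather*}
Generation $1$ uses step size $1$. In generations $t_k+1,\dots,t_{k+1}$, run
\[
\text{Descent}\big(n_k,\ N_k,\ -\eta U_k,\ (1+\eta)U_k,\ S_k\big).
\]
Below, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\kappa$. The number $\delta^*$ is chosen small after $\eta$, and $k,t$ are large. The assumptions on $(m_t)$ imply
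\begin{equation}\label{equM}
tm_t/(2\kappa)\le M_t\le tm_t .
\end{equation}

\emph{Step 1: the depth.} We claim that for $t_{k+1}\le t<t_{k+2}$,
\begin{equation}\label{equP}
(1-O(\eta))\,\frac{M_t}{2}\ln\frac1{d^2\delta_t}\le P_k\le tm_t\ln\frac{4t}{d^2m_t}.
\end{equation}
For $i\le k$ we have $d^2n_i\le d^2m_t\le t$, and so $\nu_i\le4t/(d^2n_i)$. The function $n\ln(4t/(d^2n))$ increases for $n\le t/d^2$. This gives the upper bound.

For the lower bound, let $j$ be the least index with $t_j\ge\eta t$. Then $j\le k$ and $t_j\le2\eta t$. For $j\le i\le k$, (\ref{equM}) gives
\[
\ln\nu_i\ge\frac12\ln\frac{\eta t}{d^2m_t}\ge\frac12\ln\frac{\eta}{2\kappa d^2\delta_t}\ge\frac{1-\eta}{2}\ln\frac1{d^2\delta_t}.
\]
Since both $(m_t)$ and $(S_i)$ are nondecreasing,
\[
M_t-\sum_{i=j}^kn_iS_i\le t_jm_t+\sum_{i=j}^k(n_{i+1}-n_i)S_i+S_{k+1}m_t\le(t_j+2S_{k+1})m_t=O(\eta)M_t .
\]
This proves (\ref{equP}).

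\emph{Step 2: the failure probability.} Take $t=t_{k+1}\le2t_k$ in (\ref{equP}), so that $n_k\le m_t\le\kappa n_k$. Since $t_k=\Theta(n_kN_k^2)$ and $\nu_k\ge1/\sqrt{\delta^*}$, we get
\[
P_k=\Theta(t_kn_k\ln\nu_k),\qquad U_k=\Theta\big(n_kN_k\sqrt{\ln\nu_k}\big).
\]
For $W_k=(1+\eta)U_k$ it follows that
\[
\frac{W_k}{n_kN_k}=\Theta\big(\sqrt{\ln\nu_k}\big),\qquad\frac{S_k\ln\nu_k}{N_kW_k}=\Theta\big(\eta\sqrt{\ln\nu_k}\big).
\]
So (\ref{equCond}) holds if $\delta^*$ is small. Also, $\ell(\x_{t_k})\ge\ell(\x_0)\ge-\eta U_k$ for large $k$. By Lemma~\ref{lemDescent}, given any history, the $k$th descent ends below level $U_k$ with probability at most
\[
p_k=\exp\Big(-\frac{1-\eta}{1+\eta}\cdot\frac{U_k^2-U_{k-1}^2}{U_k}\Big).
\]
Now $1-U_{k-1}^2/U_k^2=n_kS_k\ln\nu_k/P_k=O(\eta)$. Thus $p_k\le e^{-2\theta(U_k-U_{k-1})}$, where $\theta=1-O(\eta)\le1$ does not depend on $k$.

\emph{Step 3: the expected error.} A successful descent leaves an error of at most $e^{-2U_k}$, and a failed descent does not increase the error. Therefore
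\[
e_{t_{k+1}}\le e^{-2\theta U_k}+e^{-2\theta(U_k-U_{k-1})}e_{t_k}.
\]
By induction, $e_{t_{k+1}}\le(k+C')e^{-2\theta U_k}$ with $C'$ independent of $k$. For $t_{k+1}\le t<t_{k+2}$, (\ref{equP}) gives $2U_k\ge(1-O(\eta))t\psi(\delta_t)$. Moreover, $t\psi(\delta_t)\ge\sqrt t$, whereas $\ln(k+C')=o(\sqrt t)$. Since $e_t\le e_{t_{k+1}}$,
\[
\frac1t\ln\frac{e_0}{e_t}\ge(1-O(\eta))\psi(\delta_t).
\]
Finally, $\psi(\delta_t)\le\eta$ if $\delta^*$ is small, so $ACR_t\ge(1-O(\eta))\psi(\delta_t)$. It remains to choose $\eta$ according to $\varepsilon$ and $\kappa$.
\end{proof}

Theorems~\ref{theUpper} and~\ref{theLower} answer the first research question. The leading term does not depend on the condition number $\beta/\alpha$, and full knowledge of the landscape does not improve it. Table~\ref{tabRates} lists some cases.

\begin{table}[ht]
\centering
\caption{Leading term of the best ACR as $t\to\infty$ for fixed $d$. The last row is exact as $c\to0$.}
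\label{tabRates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Number of states $m_t$ & Best ACR & Type\\
\hline
$\lceil\gamma\ln(t+1)\rceil$ & $\sqrt{2\gamma\ln2}\,(\ln t)/\sqrt t$ & sublinear\\
$\lceil t^{b}\rceil$, $0<b<1$ & $\sqrt{2\ln2\cdot\frac{1-b}{1+b}\,t^{b-1}\ln t}$ & sublinear\\
$\lceil ct/d^2\rceil$ & $\sqrt{\ln2\cdot c\ln(2/c)}\,/\,d$ & linear\\
\hline
\end{tabular}
\end{table}

\section{Relationship between ACR and Single-run Rate}
\label{secRun}
\subsection{Upper Bounds on the Single-run Rate}
The ACR is slowed down by a single barrier which holds with a very small probability. A typical run meets many barriers, and it is slowed down as soon as one of them holds. The next lemma makes this precise.

\begin{lemma}\label{lemTrap}
Fix $v\in(0,1/d]$ and $\zeta,c>0$, and let $b=\zeta/(2+2\zeta)$. For all sufficiently large $T$ the following holds. Let $s<T$ and $u\in\mathbb R$, and let $\Opt$ satisfy $|\Opt|\,I(v)\le cT\ln T/(1+\zeta)^2$. Given any history up to time $s$ with $Y_s\le u$, the probability is at most $\exp(-T^b)$ that both
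\begin{enumerate}
\item[(a)] $Y_T>u+cT$, and
\item[(b)] every generation in $(s,T]$ which increases $Y$ uses an option in $\Opt$ and increases $Y$ by at most $\ln^2T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemBarrier}(1), the set of $z\in[u,u+cT]$ with $G_{\Opt}(z)\le(\ln T)/(1+\zeta)$ has measure at least $2bcT$. So it contains points $u_1<\dots<u_n$ with gaps of at least $\ln^2T$, where $n\ge bcT/\ln^2T$.

Let $\tau_0=s$, and let $\tau_j$ be the first time after $s$ at which $Y>u_j$. Let $E_j$ be the event that $\tau_j\le T$, that generation $\tau_j$ uses an option in $\Opt$, and, if $j<n$, that $Y_{\tau_j}\le u_{j+1}$. Conditions (a) and (b) imply all of $E_1,\dots,E_n$. By Lemma~\ref{lemBarrier}(2) at $\tau_{j-1}$,
\[
\Pr(E_j\mid E_1,\dots,E_{j-1})\le1-T^{-1/(1+\zeta)}=1-T^{2b-1}.
\]
The probability of (a) and (b) is thus at most $\exp(-nT^{2b-1})\le\exp(-T^b)$.
\end{proof}

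\begin{theorem}\label{theRunUpper}
For every $\varepsilon>0$ there is $\gamma^*=\gamma^*(\varepsilon,\alpha,\beta)>0$ with the following property. Let $0<d\gamma\le\gamma^*$, and consider any EP with memory $(m_t)$ such that $\varlimsup_{t\to\infty} M_t/(t\ln t)\le\gamma$.

(1) Almost surely, $\varlimsup_{t\to\infty}SR_t\le(1+\varepsilon)\chi(\gamma)$.

(2) With positive probability, $\varliminf_{t\to\infty}SR_t\le(1+\varepsilon)\chi(\gamma)/2$.
\end{theorem}

\begin{proof}
Take $v=\gamma$, so that $SR_t=2\gamma+2(Y_t-Y_0)/t$. Fix a small $\zeta>0$ and put $B=(1+\zeta)\gamma I(\gamma)$. Then $M_TI(\gamma)\le BT\ln T$ for large $T$. As $d\gamma\to0$,
\begin{equation}\label{equB}
B=(1+\zeta+o(1))\chi(\gamma)/2,\qquad\gamma=o(\chi(\gamma)).
\end{equation}

For $\Delta>0$, call generation $t$ \emph{$\Delta$-irregular} if it increases $Y$ and, in addition, either the level rises by more than $\Delta$ or $|\ln(\sigma_t/\rho(\x_{t-1}))|>\Delta$. Given the past, this has probability at most
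\begin{equation}\label{equIrregular}
\frac{2A}{d\gamma}\,e^{-\Delta/4}.
\end{equation}
Indeed, if $|\ln(\sigma_t/\rho(\x_{t-1}))|>\Delta/2$, apply (\ref{equCross}) with $r=\rho(\x_{t-1})$. Otherwise, apply Lemma~\ref{lemStep}(2) with $r=e^{-\Delta}\rho(\x_{t-1})$.

(1) Let $c=(1+\zeta)^2B$. Apply Lemma~\ref{lemTrap} with $s=0$, $u=Y_0$ and all options up to generation $T$. Together with (\ref{equIrregular}) for $\Delta=\ln^2T$, it gives
\[
\Pr(Y_T>Y_0+cT)\le\exp(-T^b)+\frac{2AT}{d\gamma}\,e^{-(\ln^2T)/4}.
\]
The right side is summable in $T$. By the Borel--Cantelli lemma, $\varlimsup SR_t\le2\gamma+2c$ almost surely. The claim follows from (\ref{equB}) for small $\zeta$ and $\gamma^*$.

(2) Now let $c=(1+\zeta)^2B/2$. By (\ref{equB}), it suffices to refute the assumption that
\begin{equation}\label{equFalse}
\varliminf_{t\to\infty}Y_t/t>c+2\zeta B\qquad\text{almost surely.}
\end{equation}
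Call an option $(t,\sigma)$ \emph{fine} if $\ln(1/\sigma)\ge(\gamma+c+\zeta B)t$, and \emph{coarse} otherwise. For each $T$, at least one of these two classes has at most $M_T/2$ options up to generation $T$. Call such a class \emph{small at $T$}. For large $T$, Lemma~\ref{lemTrap} applies to its options up to generation $T$.

Call generation $t$ irregular if it is $\ln^2t$-irregular. By (\ref{equIrregular}), the conditional probability of an irregular generation after time $s$ is at most some $\omega_s$, where $\omega_s\to0$.

First we consider a run which is ahead. By (\ref{equFalse}), for a large $s$ and a suitable $u$, the following event has positive probability: $Y_s\le u$, no generation after $s$ is irregular, and $Y_t\ge(c+2\zeta B)t$ for all $t\ge s$. On this event, every generation $t>s$ which increases $Y$ uses a fine option, because
\[
\ln(1/\sigma_t)\ge\ell(\x_{t-1})-\ln^2t\ge(\gamma+c+2\zeta B)(t-1)-\ln^2t\ge(\gamma+c+\zeta B)t .
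\]
Also, $Y_T>u+cT$ for large $T$. By Lemma~\ref{lemTrap}, the fine class can be small at only finitely many $T$. Hence the coarse class is small at every large $T$.

Next we consider a run which is behind. Take a new large $s$, and condition on $\x_s=\x_0$. This event has probability at least $2^{-s}$ by Lemma~\ref{lemStep}(1), and it implies $Y_s\le0$. By (\ref{equFalse}), there is almost surely a first $T>s$ with $Y_T>cT$. If no generation after $s$ is irregular, then every generation $t\in(s,T]$ which increases $Y$ uses a coarse option, because
\[
\ln(1/\sigma_t)\le\ell(\x_{t-1})+\ln^2t\le(\gamma+c)(t-1)+\ln^2t<(\gamma+c+\zeta B)t .
\]
Lemma~\ref{lemTrap} with $u=0$ and a union bound over the value of $T$ give $1\le\omega_s+\sum_{T>s}\exp(-T^b)$. This is false for large $s$.
\end{proof}

The factor $1/2$ in Theorem~\ref{theRunUpper} is the cost of almost sure convergence. Some runs fall behind at the beginning. The controller has to lead them through the same levels a second time, while it keeps serving the runs which are ahead.

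\subsection{Optimality of the Upper Bounds}
A single controller attains both bounds.

\begin{theorem}\label{theRunLower}
For every $\varepsilon\in(0,1)$ there is $\gamma^*=\gamma^*(\varepsilon,\alpha,\beta)>0$ with the following property. If $0<d\gamma\le\gamma^*$, there is a success-based EP with $\lceil\gamma\ln(t+1)\rceil$ states such that, for every $f$ satisfying (\ref{equConvex}) and every $\x_0$, almost surely
\[
\varlimsup_{t\to\infty}SR_t\ge(1-\varepsilon)\chi(\gamma),\qquad
\varliminf_{t\to\infty}SR_t\ge(1-\varepsilon)\chi(\gamma)/2 .
\]
\end{theorem}

\begin{proof}
Fix a small $\eta\in(0,1/3)$. Let $N=\lceil1/(\gamma\ln(1/(d\gamma)))\rceil$ and $\nu=N/d$. As $d\gamma\to0$, we have $\gamma N\to0$ and $\ln\nu\sim\ln(1/(d\gamma))$.

After two generations with step size $1$, run descents one after another. A descent which starts at time $t$ uses the block length $N$ and
\[
m=\lceil\gamma\ln t\rceil,\qquad W=mN^2,\qquad S=\Big\lceil\frac{(1+3\eta)N^2\ln t}{\ln2\cdot\ln\nu}\Big\rceil .
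\]
Its parameter $u$ equals $u+W$ of the previous descent, with the following exception. Let $T_n=2^{n^2}$ for $n\ge1$. The first descent which starts at or after $T_n$ uses $u=-\sqrt{T_n}$.

For large $t$ we have $S\ln\nu/(NW)\ge1/(2\gamma N)$, so (\ref{equCond}) holds if $\gamma^*$ is small. Call a descent faulty if it starts at level at least $u$ and ends below $u+W$. By Lemma~\ref{lemDescent}, this has probability at most $t^{-(1-\eta)(1+3\eta)}\le t^{-1-\eta}$. Hence, almost surely, only finitely many descents are faulty. Moreover, as $t\to\infty$,
\[
S=o(t),\qquad\frac WS\to\lambda:=\frac{\ln2\cdot\gamma\ln\nu}{1+3\eta}.
\]
For small $\eta$ and $\gamma^*$, we have $2\lambda\ge(1-\varepsilon)\chi(\gamma)$.

For large $n$, $\ell(\x_0)\ge-\sqrt{T_n}$. So, almost surely, for all large $n$,
\[
\ell(\x_t)\ge\lambda(t-T_n)-o(t)\qquad\text{for }T_n\le t\le T_{n+1}.
\]
Since $T_n=o(T_{n+1})$, this gives $\ell(\x_{T_{n+1}})\ge(\lambda-o(1))T_{n+1}$, and so $\varlimsup SR_t\ge2\lambda$. As the level never decreases, it also gives
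\[
\ell(\x_t)\ge\lambda\max\{T_n,\ t-T_n\}-o(t)\ge\lambda t/2-o(t)\qquad\text{for }T_n\le t\le T_{n+1}.
\]
Thus $\varliminf SR_t\ge\lambda$.
\end{proof}

Theorems~\ref{theRunUpper} and~\ref{theRunLower} answer the second research question. If $m_t=o(\ln t)$, then $SR_t\to0$ almost surely, and a number of states proportional to $\ln t$ suffices for almost sure linear convergence.

This gap matters when the ACR is estimated by computer simulation. For the algorithm of Theorem~\ref{theRunLower}, the error averaged over any fixed number of runs decays geometrically with probability one. So the estimated ACR is linear. By Theorem~\ref{theUpper}, however, the true ACR is $O((\ln t)/\sqrt t)$.

\section{Relationship between Memory and Decision Space Dimension}
\label{secDim}
It is known that rates of order $1/d$ are the best one can expect~\cite{jaegerskuepper2007,teytaud2006}. For the ACR of Algorithm~\ref{algEP} this can be seen directly. Maximizing over the step size in (\ref{equConvex}) gives
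\[
e(\x_{t-1})-e(\x_t)\le\frac{\langle\nabla f(\x_{t-1}),\bxi_t\rangle^2}{2\alpha\|\bxi_t\|^2}.
\]
By (\ref{equGrad}), the conditional mean of the right side is at most $\beta e(\x_{t-1})/(\alpha d)$. Hence $ACR_t\le\beta/(\alpha d)$ for every step-size rule. Because the constants in Theorems~\ref{theUpper}--\ref{theRunLower} do not depend on $d$, they determine the memory needed to reach this order.

\begin{corollary}\label{corDim}
Fix $\alpha,\beta$. For every sufficiently small $c>0$ there is $c'>0$ such that the following holds in every dimension $d$.

(1) If an EP with memory $(m_t)$ has $ACR_t\ge c/d$, then $M_t\ge c't^2/d^2$. Conversely, some success-based EP with $\lceil ct/d^2\rceil$ states has $\varliminf ACR_t\ge c'/d$.

(2) If an EP with memory $(m_t)$ has $\varlimsup SR_t\ge c/d$ with positive probability, then $\varlimsup M_t/(t\ln t)\ge c'/d$. Conversely, some success-based EP with $\lceil c\ln(t+1)/d\rceil$ states has $\varliminf SR_t\ge c'/d$ almost surely.
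\end{corollary}

\begin{proof}
By (\ref{equPsi}), $d\psi(\delta)$ is a function of $d^2\delta$ alone, and $d\chi(\gamma)$ is a function of $d\gamma$ alone. Both functions are positive on $(0,1)$ and tend to zero at zero. The necessary conditions now follow from Theorems~\ref{theUpper} and~\ref{theRunUpper}. The converses follow from Theorem~\ref{theLower} with $\kappa=2$, where $d^2\delta_t\to c/2$, and from Theorem~\ref{theRunLower} with $\gamma=c/d$.
\end{proof}

In terms of bits, and for large $t$, a polynomial ACR of order $1/d$ costs $\log_2t-2\log_2d+O(1)$ bits of step-size memory. An almost sure rate of the same order costs $\log_2\ln t-\log_2d+O(1)$ bits.

\section{Conclusions}
\label{secConclusions}
This paper quantifies the range between landscape-invariant and landscape-adaptive mutation. For (1+1) EP on smooth strongly convex functions, the best ACR has the leading term $\psi(\delta_t)$, and one success bit per generation suffices to attain it. A linear ACR requires a number of states proportional to $t$, which is the order used by the 1/5 success rule.

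A single run needs exponentially fewer states. With about $\gamma\ln t$ states, the best almost sure limit superior and limit inferior of its rate have the leading terms $\chi(\gamma)$ and $\chi(\gamma)/2$.

The leading constants are exact in the limits $d^2\delta_t\to0$ and $d\gamma\to0$. The exact optimal rates for fixed positive values of these quantities are not determined here. Recombination and covariance matrix adaptation are also outside the model and remain to be studied.

\begin{thebibliography}{99}

\bibitem{akimoto2018} Y.~Akimoto, A.~Auger, T.~Glasmachers, Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule, in: Proc. GECCO, 2018. arXiv:1802.03209.

\bibitem{auger2013} A.~Auger, N.~Hansen, Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: the (1+1) ES with generalized one-fifth success rule, 2013. arXiv:1310.8397.

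\bibitem{biedenkapp2022} A.~Biedenkapp, N.~Dang, M.~S. Krejca, F.~Hutter, C.~Doerr, Theory-inspired parameter control benchmarks for dynamic algorithm configuration, in: Proc. GECCO, 2022.

\bibitem{chen2021} Y.~Chen, J.~He, Average convergence rate of evolutionary algorithms in continuous optimization, Information Sciences 562 (2021). arXiv:1810.11672.

\bibitem{dietzfelbinger2010} M.~Dietzfelbinger, J.~E. Rowe, I.~Wegener, P.~Woelfel, Tight bounds for blind search on the integers and the reals, Combinatorics, Probability and Computing 19 (2010).

\bibitem{doerr2011} B.~Doerr, C.~Winzen, Playing Mastermind with constant-size memory, 2011. arXiv:1110.3619.

\bibitem{einarsson2019} H.~Einarsson, M.~M. Gauy, J.~Lengler, F.~Meier, A.~Mujika, A.~Steger, F.~Weissenberger, The linear hidden subset problem for the (1+1) EA with scheduled and adaptive mutation rates, 2018. arXiv:1808.05566.

\bibitem{feige1994} U.~Feige, P.~Raghavan, D.~Peleg, E.~Upfal, Computing with noisy information, SIAM Journal on Computing 23 (1994).

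\bibitem{golovin2020} D.~Golovin, J.~Karro, G.~Kochanski, C.~Lee, X.~Song, Q.~Zhang, Gradientless descent: high-dimensional zeroth-order optimization, in: Proc. ICLR, 2020.

\bibitem{he2016} J.~He, G.~Lin, Average convergence rate of evolutionary algorithms, IEEE Transactions on Evolutionary Computation 20 (2016). arXiv:1504.08117.

\bibitem{he2026} X.~He, On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization, 2026. arXiv:2612.24510.

\bibitem{jaegerskuepper2007} J.~J\"agersk\"upper, Algorithmic analysis of a basic evolutionary algorithm for continuous optimization, Theoretical Computer Science 379 (2007).

\bibitem{morinaga2022} D.~Morinaga, K.~Fukuchi, J.~Sakuma, Y.~Akimoto, Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions, 2022. arXiv:2209.12467.

\bibitem{tarlowski2017} D.~Tar{\l}owski, On the convergence rate issues of general Markov search for global minimum, Journal of Global Optimization 69 (2017).

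\bibitem{tarlowski2024} D.~Tar{\l}owski, On asymptotic convergence rate of random search, Journal of Global Optimization 89 (2024).

\bibitem{teytaud2006} O.~Teytaud, S.~Gelly, General lower bounds for evolutionary algorithms, in: Proc. PPSN IX, 2006.

\end{thebibliography}

\end{document}
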